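# Location and Emergency Inventory Pre-Positioning with Arbitrary Uncertainty Budgets: Logarithmic Approximations on Undirected Networks with Uncapacitated Roads

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two-stage robust models for pre-positioning relief supplies are usually solved through their extreme scenarios, whose number is exponential in the uncertainty budgets. We study the model of Ni, Shu, and Song (2018) on undirected networks with uncapacitated roads. Both the demands and the usable proportions of the inventories are uncertain, and facilities have hard capacities. Let $\Gamma$ be the sum of the two budgets. We give randomized polynomial-time $O(\log\Gamma)$-approximations for finding the worst disaster, for allocating a prescribed total inventory among given facilities, and for choosing facilities and inventories jointly. The last result treats the total inventory as a decision and assumes that surplus penalties are at most a constant multiple of handling costs. These ratios do not depend on the size of the network, and no capacity or budget is relaxed. For the joint problem with a prescribed total, under the same cost assumption, we obtain a ratio logarithmic in the network size while exceeding the total by at most an arbitrarily small fixed fraction. In contrast, affine decision rules can lose a factor $\Omega(\Gamma)$, and hard road capacities make every finite ratio NP-hard to achieve.

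**Keywords:** disaster relief; facility location; inventory pre-positioning; min-max robust optimization; approximation algorithms

## 1 Introduction

A disaster creates demand for relief supplies and destroys some of the supplies stored to meet it. A planner must therefore decide where to hold inventory without knowing where it will be needed or how much will survive. Rawls and Turnquist (2010) treat this problem by stochastic programming. Ni et al. (2018) replace the probabilities by uncertainty budgets in the sense of Bertsimas and Sim (2004). Their model extends the robust location-transportation problem, a standard benchmark of two-stage robust optimization (see, e.g., Atamtürk and Zhang, 2007, Zeng and Zhao, 2013, Ardestani-Jaafari and Delage, 2018).

Ni et al. (2018) solve their model through the vertices of the uncertainty sets. With $n$ nodes and demand budget $\gamma_d$, the demand set alone can have $2^{\gamma_d}\binom{n}{\gamma_d}$ vertices. Their formulation thus has polynomial size only for fixed budgets, and their experiments on large networks use budgets of one. This leaves open whether a plan of guaranteed quality can be computed when a disaster may strike many places at once.

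The known approximation results do not answer this question. El Housni and Goyal (2021) show that affine rules give an $O(\log n/\log\log n)$-approximation for budgeted covering problems, but can be arbitrarily bad when the recourse is a network flow. The closest result is that of El Housni, Goyal, and Shmoys (2021). They obtain a ratio of $O(\log k/\log\log k)$ on a metric when any $k$ unit demands may appear, supplies are reliable, and any amount can be bought at any site. El Housni, Goyal, Hanguir, and Stein (2021) study a bottleneck matching problem with limited supply. For budgeted scenarios, they obtain constant ratios in restricted cases with small surplus or a budget of one. Foussoul and Goyal (2024) give a polylogarithmic ratio for a metric newsvendor problem with known moments, again with reliable and unlimited supply.

Limited supply changes the problem. If capacities are hard or the total inventory is prescribed, a planner cannot make up for an error by buying more. The recourse cost may then depend on a small difference between a large demand and a large supply, so neither quantity can be rounded. Uncertain usable proportions add a second difficulty, because the possible losses depend on the plan.

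The contributions of this paper are as follows. All positive results concern undirected networks with uncapacitated roads.

- We find, for any plan, a disaster whose cost is within a factor $O(\log\Gamma)$ of the worst. Demand deviations and inventory losses may have arbitrary sizes. The same ratio follows for allocating a prescribed total among given facilities.

- We obtain the ratio $O(\log\Gamma)$ for joint location and pre-positioning with fixed costs and hard capacities. Here the total inventory is a decision, and surplus penalties are at most a constant multiple of handling costs. If the total is prescribed and may be exceeded by a fixed fraction $\varepsilon$, the ratio is $O(\log n)$.

- We prove a structural theorem behind these results. Every sparse dual solution of the shortage problem decomposes into nonnegative functions arranged on trees. On each tree, a near-worst disaster can be found by dynamic programming.

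- We show that affine rules can lose a factor $\Omega(\Gamma)$ on a star, and that the assumption on roads cannot simply be dropped.

In the special case of El Housni, Goyal, and Shmoys (2021), their ratio is smaller than ours by a factor $\log\log k$. Our results show that hard capacities, fixed costs, unequal demands, and inventory losses together cost at most this additional factor.

Several of our tools come from earlier work. We use the random partitions of Călinescu et al. (2005), with the local analysis of Fakcharoenphol et al. (2004) and the nested form in Mendel and Naor (2007). Turning partitions into partitions of unity follows Lee and Naor (2005), and related weights are used for routing by Rozhoň et al. (2022). Our clustering of demands is the filtering step of Shmoys et al. (1997). Lemma 8 adapts the partial assignment argument of An et al. (2017).

Section 2 formulates the model. Section 3 presents the algorithms, Section 4 their limits, and Section 5 concludes. The proofs are in Appendix A.

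## 2 Model Formulation

### 2.1 Min-Max Robust Model

Let $\mathcal G(N,A)$ be a connected undirected network with $n\ge2$ nodes. Link $(i,j)$ carries any amount in either direction at unit cost $c_{ij}$. We write $c(i,j)$ for the shortest-path cost and $\mathbb B(i,t)$ for the closed ball of radius $t$ around $i$. All data are nonnegative rationals.

Opening facility $i$ costs $F_i$, and each unit stored there costs $h_i$. A plan $(y,r)$ satisfies
$$y_i\in\{0,1\},\qquad 0\le r_i\le M_iy_i,\qquad\forall i\in N,\tag{1}$$
$$\sum_{i\in N}r_i=R.\tag{2}$$

A disaster determines demands $d\in\mathcal D$ and usable proportions $\rho\in\mathcal P$. The set $\mathcal D$ is the convex hull of the vectors with $d_i\in\{d_i^L,d_i^M,d_i^U\}$ for all $i$ and $d_i\ne d_i^M$ for at most $\gamma_d$ nodes. Here $d^L\le d^M\le d^U$. The set $\mathcal P$ is defined likewise from $\rho^L\le\rho^M\le\rho^U\le\mathbf 1$ and $\gamma_\rho$. The budgets are integers and part of the input. Put $\Gamma=\max\{2,\gamma_d+\gamma_\rho\}$.

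The net demand is $b=d-\rho\circ r$, where $\circ$ is the entrywise product. With surplus penalties $q^+$ and shortage penalties $q^-$, the second stage cost is
$$\mathcal Q(b)=\min_{x,z^+,z^-\ge0}\Big\{\sum_{(i,j)}c_{ij}x_{ij}+q^+\!\cdot z^++q^-\!\cdot z^-:\ \sum_j(x_{ji}-x_{ij})-z_i^++z_i^-=b_i\ \ \forall i\Big\}.$$
Let $\Phi(r)=\max_{d\in\mathcal D,\rho\in\mathcal P}\mathcal Q(d-\rho\circ r)$. The model of Ni et al. (2018) with uncapacitated roads is
$$\min\{F\cdot y+h\cdot r+\Phi(r):(1),(2)\}.\tag{3}$$

Throughout, $\mathrm{OPT}$ is the optimal value of the problem under discussion. An algorithm is *efficient* if it always meets its guarantee and runs in expected polynomial time.

### 2.2 Shortage and Surplus Costs

For $q\ge0$, define
$$L(q)=\{f:0\le f\le q,\ |f_i-f_j|\le c(i,j)\ \forall i,j\},\qquad H_q(b)=\max_{f\in L(q)}f\cdot b.$$
The dual of $\mathcal Q(b)$ has the same form with $-q^+\le f\le q^-$. Splitting $f$ into its positive and negative parts gives
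$$\max\{H_{q^-}(b),H_{q^+}(-b)\}\le\mathcal Q(b)\le H_{q^-}(b)+H_{q^+}(-b).\tag{4}$$

Replacing $q_i$ by $\min_j\{q_j+c(i,j)\}$ does not change $L(q)$, so we may assume $q\in L(q)$. Then, for $u,s\ge0$, duality shows that $H_q(u-s)$ is the least cost of *serving* $u$ from $s$. This means that each unit of $u_i$ is either supplied from some $s_j$ at cost $c(i,j)$ or dropped at cost $q_i$.

Given $b^0$, let $s\ge0$ be the unused supply in an optimal flow for $H_q(b^0)$. Then $b^0+s$ is the net inflow plus the shortage, so $|f\cdot(b^0+s)|\le H_q(b^0)$ for all $f\in L(q)$. Consequently,
$$|H_q(b^0+v)-H_q(v-s)|\le H_q(b^0)\qquad\forall v\in\mathbb R^N.\tag{5}$$

Maximizing either term of (4) over disasters is an instance of the following *item problem*. Each item $a$ has a location $x_a$, a size $u_a>0$, and one of two types. A set $\sigma$ is feasible if it has at most $\gamma_d$ items of the first type and $\gamma_\rho$ of the second. Items whose type has budget zero are deleted. With $u_\sigma$ denoting the vector of selected sizes at the nodes, the task is
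$$\max\{H_q(b^0+u_\sigma):\sigma\text{ feasible}\}.\tag{6}$$
For shortage, $b^0=d^M-\rho^M\circ r$, and the sizes at node $i$ are $d_i^U-d_i^M$ and $(\rho_i^M-\rho_i^L)r_i$. For surplus, $b^0$ is negated, and the sizes are $d_i^M-d_i^L$ and $(\rho_i^U-\rho_i^M)r_i$. These reductions hold because $H_q$ is convex and nondecreasing.

## 3 Analysis of the Min-Max Robust Model

### 3.1 Layered Test Families

A *test family* is a finite family $\mathcal T$ of nonnegative vectors such that the sum of every subfamily lies in $L(q)$. Each test measures a weighted shortage in one region. By definition,
$$H_{\mathcal T}(b):=\sum_{g\in\mathcal T}(g\cdot b)^+\le H_q(b).$$
The family is *$J$-layered* if its tests are the vertices of a rooted forest with the following properties.

- Each test $g$ is supported on a set $C_g$, called its cell. Siblings have disjoint cells, as do roots. The cell of a child lies in that of its parent.
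- The forest is partitioned into connected *blocks*, each with at most $J$ vertices on any downward path.
- If $g$ is the top vertex of a block, then every proper ancestor of $g$ is constant on $C_g$.

A vector is *$k$-sparse* if it has at most $k$ nonzero entries.

**Theorem 1** *Given the network, $q$, and $k\ge2$, one can efficiently construct polynomially many $O(\log k)$-layered test families such that*
$$f\cdot b\le O(\log k)\max_{\mathcal T}H_{\mathcal T}(b)$$
*for every $b\in\mathbb R^N$ and every $k$-sparse $f\in L(q)$.*

The proof is in Appendix A.1. The usual random tree embeddings overestimate each fixed scenario only slightly on average, but an adversary can choose a scenario that the sampled tree distorts badly. A test family never overestimates any scenario, so it can safely be maximized.

**Proposition 2** *For a $J$-layered family $\mathcal T$, a feasible $\sigma$ attaining at least half of $\max_\sigma H_{\mathcal T}(b^0+u_\sigma)$ can be found in time polynomial in $2^J$ and the input length.*

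The proof is in Appendix A.2. The dynamic program rounds objective values only. Demands and supplies remain exact.

### 3.2 Finding the Worst Disaster

Theorem 1 with $k=n$ and Proposition 2 give an $O(\log n)$-approximation for (6). To remove the dependence on $n$, we move the supplies to an auxiliary network in which exhausting a supply node is expensive. A disaster can then exhaust only polynomially many nodes in $\Gamma$, and its dual solution is sparse.

**Theorem 3** *Problem (6) has an efficient $O(\log\Gamma)$-approximation. Hence, for any $r\ge0$, one can efficiently find $d\in\mathcal D$ and $\rho\in\mathcal P$ with*
$$\Phi(r)\le O(\log\Gamma)\,\mathcal Q(d-\rho\circ r).$$

The proof is in Appendix A.3.

### 3.3 Pre-Positioning the Inventory

The disaster found in Theorem 3 lies in the uncertainty sets, so it yields a valid Benders cut. The following theorem is proved in Appendix A.4.

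**Theorem 4** *For any explicitly given nonempty rational polytope $\mathcal R\subseteq\mathbb R_+^N$, the problem $\min_{r\in\mathcal R}\{h\cdot r+\Phi(r)\}$ has an efficient $O(\log\Gamma)$-approximation. In particular, so does a feasible instance of model (3) when $y$ is given or $F=0$.*

### 3.4 Locating the Facilities

**Theorem 5** *Suppose that $q_i^+\le\chi h_i$ for all $i\in N$.*

*(a) Model (3) without constraint (2) has an efficient $O(\log\Gamma+\chi)$-approximation.*

*(b) If model (3) is feasible and $\varepsilon\in(0,1]$, one can find a plan satisfying (1) and $R\le\sum_ir_i\le(1+\varepsilon)R$ with cost*
$$O\big(\varepsilon^{-4}\log(n/\varepsilon)+\chi/\varepsilon\big)\,\mathrm{OPT}.$$
*The expected running time is polynomial in the input length and $1/\varepsilon$.*

The proof is in Appendix A.5. The assumption holds with $\chi=0$ when leftovers are not charged, and with $\chi=1.5$ for the Yushu data of Ni et al. (2018).

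The algorithm groups fractionally open facilities into bundles and opens a representative of each. It then tests the resulting plan with Theorem 3. If the disaster found is expensive, it yields an inequality that cuts off the fractional solution. Each representative stands for only a small fractional opening, which is what makes the rounding withstand inventory losses.

## 4 Limits of the Results

The next proposition, proved in Appendix A.6, explains why we approximate, why we assume uncapacitated roads, and why we do not use affine rules. Related hardness results appear in Atamtürk and Zhang (2007).

**Proposition 6** *The following statements hold even if $F=h=q^+=0$.*

*(a) Computing the optimal value of model (3) is NP-hard.*

*(b) If links have deterministic unit capacities, deciding whether the optimal value is zero is coNP-hard. Hence approximating this value within any finite factor is NP-hard.*

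*(c) For every $\Gamma\ge2$, there is an instance on an uncapacitated star with optimal value $1$ in which every affine second stage rule has worst-case cost at least $\Gamma/4$.*

## 5 Conclusions

On undirected networks with uncapacitated roads, the worst disaster and the best allocation of inventory can be approximated within a factor logarithmic in the uncertainty budgets. The same holds for joint location and pre-positioning when the total inventory is a decision and surplus penalties are comparable to handling costs.

The constants in our bounds are large, and we make no claim about practical running times. We also do not know whether the logarithm is necessary. Two cases of the original model remain unresolved here: fixed costs together with an exactly prescribed total, and uncertain road capacities when some overloading is allowed.

## Appendix A. Proofs

Symbols introduced within a proof are local to it. We use the following form of the ellipsoid method (Grötschel et al., 1988, Theorem 6.4.1). For a polyhedron defined by inequalities of polynomial encoding length, the method queries polynomially many points. If every query is answered by a violated defining inequality, then the returned inequalities form an infeasible system.

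### A.1 Proof of Theorem 1

We first treat penalties of bounded range.

**Lemma 7** *Let $(X,c)$ be a metric space with at most $n$ points and all nonzero distances at least $1$. Let $\Lambda$ be a power of two, let $J=1+\log_2\Lambda$, and let $q$ take values in $\{0\}\cup[1,\Lambda]$. For some $m=O(\log(nJ))$, one can efficiently construct test families $\mathcal T^{s,s'}$, $1\le s,s'\le m$, with the following properties.*

*(a) Each test has a level in $\{0,\dots,J-1\}$ and is supported on a cell of diameter less than $\Lambda$. Within a family, cells of equal level are disjoint, and each cell is contained in or disjoint from each cell of higher level.*

*(b) For all $b$ and all $k$-sparse $f\in L(q)$, we have $f\cdot b\le\alpha_0m^{-2}\sum_{s,s'}H_{\mathcal T^{s,s'}}(b)$, where $\alpha_0=O(J+\log k)$.*

**Proof:** *Step 1: partitions.* Put $\Delta_j=2^{j-3}$. For $1\le i\le J$, let $Y_i=\{y:|\mathbb B(y,4\Delta_i)|\le k\}$. Choose a uniform radius $t\in[\Delta_i/4,\Delta_i/2]$ and a uniform order of $Y_i$. Assign each point to the first member of $Y_i$ within distance $t$. The unassigned points form one cluster, the remainder. For $j\ge1$, let $P_j$ be the common refinement of these partitions over $i\ge j$. Let $P_0$ consist of singletons.

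Let $\mathsf h(l)$ be the $l$th harmonic number, with $\mathsf h(0)=0$, and put
$$G_i(z)=\mathsf h(|Y_i\cap\mathbb B(z,\Delta_i)|)-\mathsf h(|Y_i\cap\mathbb B(z,\Delta_i/8)|).$$
For $\delta\le\Delta_i/8$, partition $i$ splits $\mathbb B(z,\delta)$ with probability at most $8\delta G_i(z)/\Delta_i$. Indeed, a split requires that the first member of $Y_i$ within $t+\delta$ of $z$ have distance in $(t-\delta,t+\delta]$. For the $l$th closest member, this has probability at most $(8\delta/\Delta_i)/l$. It is impossible unless that member's distance lies in $(\Delta_i/8,\Delta_i]$.

Define
$$\lambda_j(z)=1+\sum_{i=\max\{j,1\}}^J2^{j-i}G_i(z),\qquad\delta_j(z)=\frac{\Delta_j}{32\lambda_j(z)}.$$
Call $z$ *padded* in $P_j$ if $\mathbb B(z,\delta_j(z))$ lies in one cluster. By a union bound, this has probability at least $3/4$. For $j=0$ it always holds. Draw $m$ independent hierarchies $(P_j^s)_j$. By Chernoff's bound, with probability at least $1/2$, every point is padded at every level in at least half of them. Repeat until this occurs.

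*Step 2: local growth.* Define $\bar G_i(x)$ like $G_i(x)$, but with radii $2\Delta_i$ and $\Delta_i/16$, and define $\bar\lambda_j$ from $\bar G_i$. Then $\lambda_j(z)\le\bar\lambda_j(x)$ whenever $c(x,z)\le\Delta_j/16$. We claim that
$$\sum_{j=0}^J\bar\lambda_j(x)\le J+1+14\,\mathsf h(k).\tag{7}$$
Let $i^*$ be the first index with $|\mathbb B(x,6\Delta_{i^*})|>k$, or $\infty$ if there is none. For $i<i^*$, we have $\mathbb B(x,2\Delta_i)\subseteq Y_i$, so these terms $\bar G_i(x)$ telescope to at most $5\mathsf h(k)$. For any $i$, if $Y_i$ meets $\mathbb B(x,2\Delta_i)$, then this ball has at most $k$ points. Hence the terms $i^*$ and $i^*+1$ are at most $\mathsf h(k)$, and all later terms vanish. Thus $\sum_i\bar G_i(x)\le7\mathsf h(k)$, which gives (7).

*Step 3: partitions of unity.* For $C\in P_j^s$, put
$$\psi_C(x)=\max_{z\in C\text{ padded}}\big(1-c(x,z)/\delta_j(z)\big)^+,$$
where an empty maximum is zero. This function is supported on $C$. Moreover, $W_j:=m^{-1}\sum_s\sum_{C\in P_j^s}\psi_C$ takes values in $[1/2,1]$. Put $\varphi_C=\psi_C/W_j\le2$.

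Fix $x,y$, and let $\epsilon_j=64\bar\lambda_j(x)c(x,y)/\Delta_j$. For each $s$,
$$\sum_{C\in P_j^s}|\psi_C(x)-\psi_C(y)|\le\epsilon_j.$$
If $c(x,y)>\Delta_j/32$, this holds because the left side is at most $2$. Otherwise, every $z$ that contributes at $x$ or $y$ is within $\Delta_j/16$ of $x$. Its term therefore has slope at most $32\bar\lambda_j(x)/\Delta_j$, and at most two clusters contribute. It follows that $|W_j(x)-W_j(y)|\le\epsilon_j$ and
$$\sum_{C\in P_j^s}|\varphi_C(x)-\varphi_C(y)|\le6\epsilon_j.\tag{8}$$

*Step 4: the tests.* For $j<J$, call $C\in P_j^s$ *active* if its diameter is at most $\Delta_j$ and $\min_Cq>4\Delta_j$. For each active $C$ and each $C'\in P_{j+1}^{s'}$ meeting $C$, take the function $16\Delta_j\varphi_C\varphi_{C'}$, with level $j$ and cell $C\cap C'$. Property (a) follows because both hierarchies are nested.

For fixed $s,s'$, these functions sum at $x$ to at most $\sum_{j:4\Delta_j<q(x)}64\Delta_j\le32q(x)$. By (7) and (8), their absolute differences between $x$ and $y$ sum to at most
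$$\sum_{j<J}192\Delta_j(\epsilon_j+\epsilon_{j+1})=O(J+\log k)\,c(x,y).$$
Dividing them by a suitable $\alpha_0=O(J+\log k)$ gives a test family $\mathcal T^{s,s'}$.

*Step 5: decomposition.* Let $f\in L(q)$ be $k$-sparse. For $j\ge1$, $f$ varies by at most $4\Delta_j$ on each $C\in P_j^s$. Indeed, either $C$ has diameter at most $\Delta_j$, or it lies in the remainder of partition $j$. In the latter case, every point of $C$ is within $4\Delta_j$ of a zero of $f$.

Put $a_C=(\min_Cf-4\Delta_j)^+$ for $j\ge1$, and $a_{\{x\}}=f(x)$ for $j=0$. For $j\ge1$ and $x\in C$,
$$(f(x)-8\Delta_j)^+\le a_C\le(f(x)-4\Delta_j)^+.$$
Hence $0\le a_C-a_{C'}\le16\Delta_j$ whenever $C\in P_j^s$ meets $C'\in P_{j+1}^{s'}$, for every $j\ge0$. If $C$ is inactive, then $a_C=0$, so this difference is zero.

The functions $f_j=m^{-1}\sum_s\sum_{C\in P_j^s}a_C\varphi_C$ satisfy $f_0=f$ and $f_J=0$. Since $m^{-1}\sum_s\sum_C\varphi_C=1$ at every level,
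$$f=\sum_{j<J}(f_j-f_{j+1})=\frac1{m^2}\sum_{s,s'}\sum_{j<J}\ \sum_{C\in P_j^s,\ C'\in P_{j+1}^{s'}}(a_C-a_{C'})\varphi_C\varphi_{C'}.$$
Taking the inner product with $b$ proves (b). □

**Proof of Theorem 1:** Scale the costs so that all positive distances and penalties are at least $1$. Let $\Theta$ be the least power of two exceeding $k$, and put $\theta_t=\Theta^t$ for $t\ge0$. In the complete graph with lengths $c(i,j)$, set all lengths below $\theta_t$ to zero. Let $c_t$ be the resulting shortest-path distance, and let $X_t$ be its set of zero-distance classes. Put $q_t(x)=\min\{q(x),\theta_{t+2}\}$ if $q(x)\ge\theta_t$, and $q_t(x)=0$ otherwise. Only polynomially many $q_t$ are nonzero.

Apply Lemma 7 to each $X_t$, in units of $\theta_t$, with $\Lambda=\Theta^2$ and the same $m$. The penalty of a class is the minimum of $q_t$ on it. Regard the resulting families $\mathcal T_t^{s,s'}$ as functions on $N$. For each $(s,s')$ and each parity, unite the families whose index $t$ has that parity and divide all tests by $3$.

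Each union is a test family. To see this, note that for $z\ge0$ and $t$ of one parity,
$$\sum_{t:\theta_t\le z}\min\{z,\theta_{t+2}\}\le3z.$$
Taking $z=q(x)$ bounds every subfamily sum at $x$. Taking $z=c(x,y)$ bounds its difference between $x$ and $y$, because tests with $\theta_t>c(x,y)$ agree at these two points.

Each union is also $O(\log k)$-layered. A cell of index $t$ has $c_t$-diameter below $\theta_{t+2}$, so it lies in one class of $X_{t+2}$. All tests of later index are therefore constant on it. Order the tests by index and then by level. Let the parent of a test be the first later test whose cell contains its cell. The blocks are the components formed by tests of equal index.

Now let $f\in L(q)$ be $k$-sparse. Put $f_0=f$ and
$$f_t(x)=\Big(\min_y\{f(y)+c_t(x,y)\}-\theta_t\Big)^+,\qquad t\ge1.$$
These functions decrease to zero, and $f_t$ is $1$-Lipschitz for $c_t$. We also have
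$$f(x)\le f(y)+c_t(x,y)+k\theta_t.$$
This is immediate if a simple $c_t$-shortest path from $x$ to $y$ has at most $k$ links. Otherwise, it follows because $f$ vanishes at one of the first $k+1$ nodes of the path. Thus $f-f_t\le(k+1)\theta_t\le\theta_{t+1}$.

Consequently, $(f_t-f_{t+1})/2$ is $k$-sparse, is $1$-Lipschitz for $c_t$, and lies between $0$ and $q_t$. Applying Lemma 7(b) and summing over $t$ gives $f\cdot b\le12\alpha_0\max_{\mathcal T}H_{\mathcal T}(b)$. □

### A.2 Proof of Proposition 2

**Proof:** Add a root with cell $N$ and the zero test, forming its own block. Let $p$ be the number of tests. Compute $\beta=\max_{g,\sigma}g\cdot(b^0+u_\sigma)$ by sorting. The optimum lies in $[\beta,p\beta]$, so assume $\beta>0$ and put $\delta=\beta/(2p)$.

For a block with top $g$ and a set $\sigma$ of items in $C_g$, let $V_g(\sigma)$ be the contribution of the subtree of $g$ to $H_{\mathcal T}(b^0+u_\sigma)$. Let $U(\sigma)$ be the total size of $\sigma$, and let $p_g$ be the number of blocks in the subtree. For every pair of budgets $\kappa\le(\gamma_d,\gamma_\rho)$, we construct a list of at most $2p^2+1$ sets respecting $\kappa$, with the following property. For every $\omega\ge0$, some listed set maximizes $V_g+\omega U$, among sets respecting $\kappa$, up to an additive error $p_g\delta$.

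Suppose that the lists of the child blocks are known. A *configuration* selects a subset of the tests in the block, a listed set for each child block, and some of the items of $C_g$ outside the child blocks' cells. The resulting item set $\sigma$ must respect $\kappa$. Its *score* is the sum of the selected tests applied to $b^0+u_\sigma$, plus the values of the child sets. The score is at most $V_g(\sigma)$, with equality when exactly the positive tests are selected.

The selected tests sum to a nonnegative constant on each child block's cell. Apply the property of that child's lists with this constant added to $\omega$. It follows that the maximum of $\text{score}+\omega U$ over configurations is within $(p_g-1)\delta$ of the maximum of $V_g+\omega U$.

For fixed $\omega$, a best configuration is found by dynamic programming over the block. A state consists of a vertex, the selection made among its at most $J$ ancestors in the block, and two remaining budgets. Children and items are combined one at a time by splitting the budgets.

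As $\omega$ increases, the score of a best configuration is nonincreasing, lies in $[0,p\beta]$, and its size is nondecreasing. The breakpoints have polynomial encoding length. Hence there is a uniform grid, of polynomial bit length, that meets the interior of every linear piece. For each multiple $z$ of $\delta$ in $[0,p\beta]$, find by bisection the last grid point whose best configuration has score at least $z$, if there is one. Add its item set to the list.

For any linear piece, round its score down to such a $z$. The listed set has at least the same size and loses at most $\delta$ in score. This proves the property. At the root, $\omega=0$ gives an error of at most $p\delta=\beta/2$. □

### A.3 Proof of Theorem 3

**Proof:** By (4), it suffices to treat (6). Take $s$ from (5), and put $T(\sigma)=H_q(u_\sigma-s)$ and $T^*=\max_\sigma T(\sigma)$. Monotonicity and (5) give $H_q(b^0)\le H_q(b^0+u_\sigma)$ and $T(\sigma)\le2H_q(b^0+u_\sigma)$. An $\alpha$-approximate maximizer of $T$ is therefore $(2\alpha+1)$-approximate for (6). Assume $T^*>0$.

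A plan serving $\sigma$ restricts to a plan for each of its items, so $T(\sigma)\ge\sum_{a\in\sigma}T(\{a\})$. Let $\sigma_1$ maximize the right side. It is found by sorting.

Let $K$ be a sufficiently large constant integer multiple of $\Gamma^2$. We try polynomially many powers of two for $\tau$ and keep the best set found. We may thus assume $T^*/(2K)\le\tau\le T^*/K$. Put $t_a=2(T(\{a\})+\tau)/u_a$. For every feasible $\sigma$,
$$\sum_{a\in\sigma}u_at_a\le E:=2T(\sigma_1)+2\Gamma\tau\le4T^*.\tag{9}$$

*Step 1: the auxiliary network.* Call $a$ cheap if $q(x_a)\le t_a$. For every other item, Markov's inequality shows that the supply in $\mathbb B(x_a,t_a)$ is at least $u_a/2\ge\tau/t_a$. Scan these other items by increasing $t_a$. Make $x_a$ a center, with radius $t_a$, unless an earlier center lies within $3t_a$. Each such item then has a center $\pi(a)$ within $3t_a$, of radius at most $t_a$. Distinct centers satisfy $c(v,v')>3\max\{t_v,t_{v'}\}$. In particular, for every center $v$,
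$$t_v\le c(v,\pi(a))/3+t_a.\tag{10}$$

Attach each unit of supply to its nearest center. The supply in $\mathbb B(v,t_v)$ is attached to $v$ and is called its *core*. Sort the other attached units by distance from $v$. Cut them into consecutive *lots* whose total distance to $v$ is $\tau$, allowing a smaller last lot.

The auxiliary network contains the centers at their original mutual distances. Each core sits at its center. Each lot sits at a new leaf, joined to its center by a link of length equal to the lot's average distance. Center $v$ and its leaves have penalty $q(v)$. Cheap items are deleted, and every other item moves to $\pi(a)$. Let $T'(\sigma)$ be the serving cost in this network. If all items are cheap, put $T'=0$.

*Step 2: comparison.* Let $C_v(z)$ be the cost of bringing the nearest $z$ attached units to $v$, with the core counted as free. Let $C'_v(z)$ be the corresponding auxiliary cost. It interpolates the convex function $C_v$ linearly between the ends of the lots. The two functions agree on the core, whose size is at least $\tau/t_v$, and differ by at most $\tau$ afterwards. Hence
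$$C_v(z)\le C'_v(z)\le C_v(z)+t_vz.\tag{11}$$

Consider an original plan that supplies item $a$ with a unit at $x$, attached to $v$. We have $c(x,v)\le c(x,\pi(a))$ and $c(v,\pi(a))\le2c(x,\pi(a))$. By (10) and (11), the auxiliary cost can be charged at
$$c(x,v)+t_v+c(v,\pi(a))\le4c(x,x_a)+12t_a$$
per unit.

Conversely, imitate an auxiliary plan by using the nearest attached units of each center. By (10) and (11), the extra cost per unit is at most $t_v+3t_a\le c(v,\pi(a))/3+4t_a$. In either direction, penalties change by at most $3t_a$. Cheap items can be dropped at unit cost at most $t_a$. Thus
$$T'(\sigma)\le4T(\sigma)+12E,\qquad T(\sigma)\le2T'(\sigma)+4E.\tag{12}$$

*Step 3: sparsity.* By (9) and (12), $T'(\sigma)\le K'\tau$ for $K'=104K$. An optimal plan can use the lots of each center in order. We may therefore keep only the first $K'$ lots of each center without changing $T'$. The network then has polynomial size.

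Fix $\sigma$, an optimal plan, and an optimal dual solution $f$. Lower $f$ at each leaf to the positive part of its center's value minus the link length. This preserves feasibility and optimality. By complementary slackness, a center with $f(v)>0$ has an exhausted core. It either hosts an item of $\sigma$ or ships its core to other centers at cost more than $3\tau$. There are thus at most $\Gamma+K'$ such centers. Hence $f$ is $k$-sparse for $k=(\Gamma+K')(K'+1)$.

Theorem 1 and Proposition 2 now give $\sigma_2$ with $\max_\sigma T'(\sigma)\le\alpha T'(\sigma_2)$, where $1\le\alpha=O(\log K)$. The running time is polynomial because $2^{O(\log k)}=\Gamma^{O(1)}$. By (9) and (12),
$$T^*\le8\alpha T(\sigma_2)+28\alpha E\le8\alpha T(\sigma_2)+56\alpha T(\sigma_1)+\frac{56\alpha\Gamma}{K}T^*.$$
Our choice of $K$ makes the last term at most $T^*/2$. The better of $\sigma_1$ and $\sigma_2$ is therefore $128\alpha$-approximate. □

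### A.4 Proof of Theorem 4

**Proof:** For a trial value $B$, run the ellipsoid method on $\{r\in\mathcal R:h\cdot r+\Phi(r)\le B\}$. At a query $r\in\mathcal R$, obtain $(d,\rho)$ from Theorem 3. If $h\cdot r+\mathcal Q(d-\rho\circ r)\le B$, accept $r$. Its true cost is $O(\log\Gamma)B$.

Otherwise, an optimal dual vertex $f$ gives the violated inequality $h\cdot r+f\cdot(d-\rho\circ r)\le B$. This inequality is valid, and its encoding length is bounded independently of the query. Some query must therefore be accepted if $B\ge\mathrm{OPT}$. The optimum is zero or lies in $[2^{-p},2^p]$ for a polynomial $p$. Try $B=0$ and then increasing powers of two. □

### A.5 Proof of Theorem 5

We begin with a lemma on a single scenario. Demands $u_a$ at nodes $a$ are served from sources located at nodes. Some sources have fixed capacities. Dropping demand is treated as one more fixed source, of infinite capacity. Every other source $p$ belongs to a facility $i(p)$ and has variable capacity $\rho_pe_{i(p)}$. Fix $B_0>0$ and $\eta\in(0,1)$. Call $(y,e)\ge0$ *good* if $y$ is binary, $e_i=0$ whenever $y_i=0$, and $u$ can be served at cost at most $B_0$.

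**Lemma 8** *Given $(\hat y,\hat e)\ge0$, one can find one of the following in polynomial time.*

*(i) A vector $\pi\ge0$ such that $\pi\cdot(y,e)\ge1$ for all good points and $\pi\cdot(\hat y,\hat e)<1$. Its encoding length is polynomially bounded independently of $(\hat y,\hat e)$.*

*(ii) Residual demands $0\le D\le u$, such that $u-D$ can be served from fixed sources at cost at most $2B_0/\eta$, and numbers $v_{ab},w_{ap}\ge0$ satisfying*
$$\begin{gathered}\sum_bv_{ab}+\sum_pw_{ap}=D_a,\qquad\sum_av_{ab}\le\eta D_b,\\ \sum_aw_{ap}\le\rho_p\hat e_{i(p)},\qquad w_{ap}\le D_a\hat y_{i(p)},\\ \sum_{a,b}c(a,b)v_{ab}+\sum_{a,p}c(a,p)w_{ap}\le3B_0/\eta.\end{gathered}\tag{13}$$
*Here $a,b$ range over demand nodes and $p$ over variable sources.*

**Proof:** Run the ellipsoid method over assignments $x$ that serve $u$ at cost at most $B_0$ within the capacities given by $\hat e$. At a query satisfying these constraints, round $x$ up to $\bar x$ on a fixed grid fine enough that $\bar x$ costs at most $2B_0$. Compute a basic maximum flow $g$ from the demands to the fixed sources, with arc capacities $\bar x/\eta$. It costs at most $2B_0/\eta$.

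Let $I$ and $W$ be the demands and sources reachable from unsatisfied demands in the residual graph. Sources in $W$ are full and serve only $I$, so the infinite source is not in $W$. Put $D_a=u_a-\sum_{p\in W}g_{ap}$ for $a\in I$, and $D_a=0$ otherwise. Then part of $g$ serves $u-D$.

For $b\in I$, let $E_b(x)$ be the amount that $x$ assigns from $b$ to fixed sources outside $W$. Put $E_b=0$ for $b\notin I$. The arcs concerned are saturated by $g$, so $E_b(x)\le\eta D_b$. Consider (13) with $E_b(x)$ in place of $\eta D_b$. If this system is feasible, return (ii).

The same system, with $D$, $I$, and $W$ held fixed, is feasible for every good $(y,e)$ and its assignment $x^*$. To see this, direct $x^*$ from $I$ to the sources and direct $g$ from $W$ back to $I$. Each $a\in I$ has net outflow $D_a$, and each source in $W$ has nonnegative net outflow. Decompose this flow and keep the paths starting in $I$. A path from $a$ ends with an arc $(b,p)$, where $p\notin W$. Count it in $w_{ap}$ if $p$ is variable, and in $v_{ab}$ otherwise. The triangle inequality bounds the cost by $B_0+2B_0/\eta$. The bound $w_{ap}\le D_ay_{i(p)}$ holds because $y$ is binary. The other constraints are immediate.

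If the system is infeasible at the query, a basic Farkas certificate therefore gives a violated inequality in $(x,y,e)$ that is valid for good points and their assignments. Written with $\ge$, it has nonnegative coefficients on $(y,e)$. Its encoding length is bounded because $\bar x$ lies on a fixed grid.

If no query returns (ii), the collected inequalities admit no $x$ at $(\hat y,\hat e)$. Eliminating $x$ by another basic Farkas certificate gives a violated inequality $\pi\cdot(y,e)\ge\pi_0$ with $\pi\ge0$. Necessarily $\pi_0>0$, and scaling gives (i). □

**Proof of Theorem 5:** Put $H=H_{q^-}$ and $\Phi^-(r)=\max_{d,\rho}H(d-\rho\circ r)$. The function $\Phi^-$ is nonincreasing. By (4),
$$\Phi^-(r)\le\Phi(r)\le\Phi^-(r)+\chi\,h\cdot r.\tag{14}$$
Applying Theorem 4 to the facilities with $F_i=0$ settles the case $\mathrm{OPT}=0$. The case $R=0$ in (b) is trivial. Otherwise, we try increasing powers of two $B$, as in Appendix A.4.

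We use the result of Pál et al. (2001) that metric facility location with hard nonuniform capacities and splittable demands has a polynomial-time $10$-approximation.

*Step 1: a common form.* For a set $Z$ of damaged facilities, let $\rho^Z$ equal $\rho^L$ on $Z$ and $\rho^M$ elsewhere. Let $S$ denote the set of nodes with high demand.

In (a), put $k=\Gamma$ and $\eta=1/20$. Compute a base plan $(y^0,r^0)$ with
$$F\cdot y^0+h\cdot r^0+H(d^M-\rho^M\circ r^0)\le10\,\mathrm{OPT}.$$
This is a facility location problem. Facility $i$ with $\rho_i^M>0$ has capacity $\rho_i^MM_i$ and sits on a pendant link of length $h_i/\rho_i^M$. Shortage is represented by free facilities on pendant links of length $q_i^-$. Take $s$ from (5), and put
$$u^{S,Z}=(d^U-d^M)\circ\mathbf 1_S+(\rho^M-\rho^Z)\circ r^0.$$
For the facilities of the base plan, reset $F_i=0$ and fix $y_i=1$.

In (b), put $k=n$, $\eta=\varepsilon/20$, $r^0=s=0$, and $u^{S,Z}=d^M+(d^U-d^M)\circ\mathbf 1_S$.

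In both cases, $u^{S,Z}$ is $k$-sparse. For additional inventory $e\ge0$, the value of $H$ for the plan $r^0+e$ in scenario $(S,Z)$ differs by at most $10\,\mathrm{OPT}$ from
$$H(u^{S,Z}-s-\rho^Z\circ e).\tag{15}$$

Put $\bar M=M-r^0$. We run the ellipsoid method over $(y,e)$ subject to
$$0\le y\le\mathbf 1,\qquad0\le e\le\bar M\circ y,\qquad F\cdot y+h\cdot e\le B,$$
together with $\sum_ie_i=R$ in (b), and the cuts of Step 4. An optimal plan gives a target $(y^*,e^*)$ with $e^*=(r^*-r^0)^+$. If $B\ge\mathrm{OPT}$, the target satisfies the displayed constraints, and its value in (15) is at most $B_0:=11B$ in every scenario.

Define
$$\mu=1+\eta,\qquad\lambda=\frac{\mu^3}{1-3\eta},\qquad V=\frac{6B_0}{\eta^2},$$
$$K=\Big\lceil3+\frac\mu\eta+\log_\mu\frac{2k}\eta\Big\rceil,\qquad\nu=\frac{\eta}{4K}.$$
Then $\lambda<2$, $\nu\le\eta^2/4$, and $1/\nu=O(\eta^{-2}\log(k/\eta))$.

*Step 2: bundles.* At a query $(y,e)$, call facility $i$ *heavy* if $y_i\ge\eta\nu$, and *light* otherwise. Split every facility into a *safe part* with yield $\rho_p=\rho_i^L$ and a *fragile part* with yield $\rho_p=\rho_i^M-\rho_i^L$. A part of a light facility with $\rho_pe_i>0$ has mass $y_i$ and size $\ell_p=\rho_pe_i/y_i$.

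Treat the safe and fragile light parts separately. Put each part into two pools. The first is its *class pool*, determined by $\mu^j\le\ell_p<\mu^{j+1}$, where it is always eligible. The second is the *large pool*, where it is eligible at radius $t$ if $\eta t\ell_p\ge V$.

In each pool, increase $t$ from zero. Whenever a ball of radius $t$ contains eligible unbundled parts of mass at least $\nu$, make a minimal such set a *bundle of radius $t$*. Its mass lies in $[\nu,\mu\nu)$. Only polynomially many values of $t$ matter.

*Step 3: the rounded plan.* Choose sets $X_1$ and $X_2$ of light facilities meeting all class bundles and all large bundles, respectively. Designate one chosen member of each bundle as its representative. Let $y'$ open these facilities and all heavy ones, and put
$$e'_i=\begin{cases}\min\{\bar M_i,\lambda e_i\},&i\text{ heavy},\\ \lambda\nu(\mathbf 1_{i\in X_1}+\eta\mathbf 1_{i\in X_2})e_i/y_i,&i\in X_1\cup X_2,\\ 0,&\text{otherwise}.\end{cases}$$
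Then $e'\le\bar M\circ y'$.

In each of the two selection problems, a facility belongs to at most one safe and one fragile bundle. The covering matrix is thus totally unimodular, and $y/\nu$ is a fractional cover. For any given $h'\ge0$, minimum-weight covers therefore achieve
$$\eta\nu F\cdot y'+h'\cdot e'\le F\cdot y+\lambda\mu\,h'\cdot e.\tag{16}$$
Use $h'=h$ in (a), and $h'_i=h_i+B/(\eta R)$ in (b).

*Step 4: testing the plan.* Use Theorem 3 to find a scenario $(S,Z)$ attaining $\Phi^-(r^0+e')$ within a factor $O(\log\Gamma)$. Let $\kappa$ be the number of light facilities in $Z$. Let $U$ consist of the facilities in fragile bundles whose representatives lie in $Z$. Writing $y(U)=\sum_{i\in U}y_i$, we have $y(U)\le2\mu\nu\kappa$.

Delete the fragile parts of $U$ and of the heavy facilities in $Z$. The fixed sources are $s$, the infinite source, and the remaining parts of heavy facilities with $e'_i=\bar M_i$, taken at capacity $\rho_p\bar M_i$. All other remaining parts are variable. Apply Lemma 8 to $u^{S,Z}$ at the point $(\mu y,\mu e)$.

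In outcome (i), return the cut
$$\pi\cdot(y,e)+\frac{y(U)}{\kappa+1}\ge1.\tag{17}$$
The query violates it, because its left side is below $1/\mu+2\mu\nu\le1$.

If $B\ge\mathrm{OPT}$, the target satisfies (17). This is clear if $y^*(U)\ge\kappa+1$. Otherwise, the disaster can damage the heavy facilities of $Z$ and all open facilities of the target in $U$ within its budget. The demands $u^{S,Z}$ do not change, since light facilities hold no base inventory. The target is then good.

Hence, if $B\ge\mathrm{OPT}$, some query has outcome (ii). We accept its rounded plan.

*Step 5: the cost of an accepted plan.* We show that (15) is $O(B/\eta^2)$ for $e'$ in the tested scenario. For $D_a>0$, put
$$t_a=\frac1{D_a}\Big(\frac1\eta\sum_pc(a,p)w_{ap}+\frac V{2k}\Big).$$
Then $\sum_aD_at_a\le V$ and $V/t_a\le2kD_a$.

Discard the flow $w_{ap}$ on light parts farther than $t_a$ from $a$. This loses at most $\eta D_a$. For each remaining light part, consider its large pool if $\eta t_a\ell_p\ge V$, and its class pool otherwise. If it belongs there to a bundle of radius at most $t_a$, redirect $w_{ap}$ to the representative part. This adds at most $2t_a$ per unit. Otherwise, discard $w_{ap}$. By the definition of $U$, every representative part used survives the disaster.

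In each pool, the parts discarded for $a$ in this second way have mass below $\nu$. By (13), the loss is at most $\mu\nu D_a$ in a large pool and at most $\mu\nu\min\{D_a,\mu^{j+1}\}$ in class $j$. Only classes with $\mu^j<2kD_a/\eta$ are used. Those with $\mu^{j+1}\le D_a$ form a geometric series, and there are at most $2+\log_\mu(2k/\eta)$ others. Over safe and fragile parts together, this loss is at most $2\mu\nu KD_a\le\eta D_a$. Thus the total loss $l_a$ is at most $2\eta D_a$.

Interpret $v_{ab}$ as a shipment from $b$ to $a$, and solve
$$\xi_aD_a=D_a+\xi_al_a+\sum_b\xi_bv_{ba}\qquad(D_a>0).$$
Since $l_a+\sum_bv_{ba}\le3\eta D_a$, this system is a contraction in the maximum norm. Its solution satisfies $1\le\xi_a\le1/(1-3\eta)$. Multiply all retained shipments to $a$ by $\xi_a$. Every node $a$ then receives a net amount of exactly $D_a$.

It remains to check the capacities. Before this scaling, the loads are as follows.

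- A variable heavy part carries at most $\mu\rho_pe_i$.
- A class bundle carries at most $\mu^3\nu\ell_p$, where $p$ is its representative part.
- A large bundle of radius $t$, with representative part $p$, carries at most $\mu^2\nu\sum_{a:t_a\ge t}D_a\le\mu^2\nu V/t\le\mu^2\nu\eta\ell_p$.

After scaling, these loads fit within $e'$. Together with the service of $u^{S,Z}-D$ from fixed sources, the cost is $O(B_0/\eta+V)=O(B/\eta^2)$.

*Step 6: conclusion.* The first accepted value satisfies $B\le2\,\mathrm{OPT}$. By Steps 4 and 5,
$$\Phi^-(r^0+e')=O(\eta^{-2}\log\Gamma)\,\mathrm{OPT}.$$
In (a), inequality (16) gives $F\cdot y'=O(\log\Gamma)B$ and $h\cdot e'=O(B)$. Adding the base plan and using (14) proves (a).

In (b), the right side of (16) is at most $\lambda\mu^2B/\eta$. Hence
$$\sum_ie'_i\le\lambda\mu^2R\le(1+\varepsilon)R,\qquad h\cdot e'=O(B/\eta),\qquad F\cdot y'=O\big(B/(\eta^2\nu)\big).$$
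If the total is below $R$, compute a plan $(y'',r'')$ of total $R$ and first stage cost at most $10\,\mathrm{OPT}$. This is facility location with one client. Open its facilities and raise $e'$ towards $\max\{e',r''\}$ until the total is $R$. The function $\Phi^-$ does not increase, and (14) proves (b). □

### A.6 Proof of Proposition 6

**Proof:** In all three instances, $R=\sum_iM_i$, which forces $r=M$.

(a) Given a graph $(V,E)$ and an integer $k$, subdivide every edge and give all links unit cost. We may assume the graph is connected. Edge nodes have demand $1$ and no inventory. Vertex nodes have no demand, $M_i=|E|$, $\rho_i^L=0$, and $\rho_i^M=\rho_i^U=1$. Put $q^-=2$, $\gamma_d=0$, and $\gamma_\rho=k$. An edge node costs $2$ if both its endpoints are damaged, and $1$ otherwise. Thus $\mathrm{OPT}=|E|+\binom k2$ exactly when the graph has a $k$-clique.

(b) The clique problem is NP-complete on regular graphs, by complementation from independent set on cubic graphs (Garey and Johnson, 1979). Take a $\Delta$-regular graph and $2\le k\le\Delta+1$. Give its links zero cost and unit capacity. Put $q^-=\rho=1$, $M_i=k\Delta$, $d^L=d^M=0$, $\gamma_d=k$, and
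$$d_i^U=k\Delta+\Delta-k+1+1/k.$$
All demand can be met exactly when the net demand of every node set $W$ is at most its cut size. The cut size is at least $|W|(\Delta-|W|+1)$, so the condition holds if $|W|<k$. If $|W|>k$, the net demand is nonpositive. If $|W|=k$, the largest net demand is $k(\Delta-k+1)+1$, which exceeds the cut size exactly when $W$ is a clique.

(c) Take a star with unit link costs, demand $1$ at the center, and one unit of inventory at each of $\Gamma+1$ leaves. Put $\rho^L=0$, $\rho^M=\rho^U=1$, $\gamma_d=0$, and $\gamma_\rho=q^-=\Gamma$. At least one unit always survives, so $\mathrm{OPT}=1$.

Average an affine rule over all permutations of the leaves. This does not increase its worst-case cost. The quantity $t_i=\rho_i-z_i^+\le\rho_i$ then has the form $a+\beta\rho_i+a'\sum_j\rho_j$. By flow conservation, the cost is at least $\sum_i|t_i|$, and the total shortage is at least $1-\sum_it_i$.

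Suppose that the worst-case cost is below $\Gamma/2$. When only leaf $1$ survives, we have $\sum_it_i>1/2$ and $t_i\le0$ for $i\ne1$. Hence $\beta=t_1-t_2>1/2$. Now damage $\lfloor(\Gamma+1)/2\rfloor$ leaves and pair each with a different surviving leaf. Each pair contributes at least $\beta$ to $\sum_i|t_i|$, so the cost is at least $\Gamma/4$. □

## References

[1] An, H.-C., Singh, M., and Svensson, O. (2017). LP-Based Algorithms for Capacitated Facility Location. *SIAM Journal on Computing*, **46(1)**, 272–306.

[2] Ardestani-Jaafari, A. and Delage, E. (2018). The Value of Flexibility in Robust Location–Transportation Problems. *Transportation Science*, **52(1)**, 189–209.

[3] Atamtürk, A. and Zhang, M. (2007). Two-Stage Robust Network Flow and Design under Demand Uncertainty. *Operations Research*, **55(4)**, 662–673.

[4] Bertsimas, D. and Sim, M. (2004). The Price of Robustness. *Operations Research*, **52(1)**, 35–53.

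[5] Călinescu, G., Karloff, H., and Rabani, Y. (2005). Approximation Algorithms for the 0-Extension Problem. *SIAM Journal on Computing*, **34(2)**, 358–372.

[6] El Housni, O. and Goyal, V. (2021). On the Optimality of Affine Policies for Budgeted Uncertainty Sets. *Mathematics of Operations Research*, **46(2)**, 674–711.

[7] El Housni, O., Goyal, V., Hanguir, O., and Stein, C. (2021). Matching Drivers to Riders: A Two-Stage Robust Approach. *Proceedings of APPROX*. arXiv:2011.03624.

[8] El Housni, O., Goyal, V., and Shmoys, D. (2021). On the Power of Static Assignment Policies for Robust Facility Location Problems. *Proceedings of IPCO*. arXiv:2011.04925.

[9] Fakcharoenphol, J., Rao, S., and Talwar, K. (2004). A Tight Bound on Approximating Arbitrary Metrics by Tree Metrics. *Journal of Computer and System Sciences*, **69(3)**, 485–497.

[10] Foussoul, A. and Goyal, V. (2024). Distributionally Robust Newsvendor on a Metric. arXiv:2410.12134.

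[11] Garey, M.R. and Johnson, D.S. (1979). *Computers and Intractability*. W.H. Freeman.

[12] Grötschel, M., Lovász, L., and Schrijver, A. (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer.

[13] Lee, J.R. and Naor, A. (2005). Extending Lipschitz Functions via Random Metric Partitions. *Inventiones Mathematicae*, **160(1)**, 59–95.

[14] Mendel, M. and Naor, A. (2007). Ramsey Partitions and Proximity Data Structures. *Journal of the European Mathematical Society*, **9(2)**, 253–275.

[15] Ni, W., Shu, J., and Song, M. (2018). Location and Emergency Inventory Pre-Positioning for Disaster Response Operations: Min-Max Robust Model and a Case Study of Yushu Earthquake. *Production and Operations Management*, **27(1)**, 160–183.

[16] Pál, M., Tardos, É., and Wexler, T. (2001). Facility Location with Nonuniform Hard Capacities. *Proceedings of FOCS*, 329–338.

[17] Rawls, C.G. and Turnquist, M.A. (2010). Pre-Positioning of Emergency Supplies for Disaster Response. *Transportation Research Part B: Methodological*, **44(4)**, 521–534.

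[18] Rozhoň, V., Grunau, C., Haeupler, B., Zuzic, G., and Li, J. (2022). Undirected $(1+\varepsilon)$-Shortest Paths via Minor-Aggregates: Near-Optimal Deterministic Parallel and Distributed Algorithms. *Proceedings of STOC*.

[19] Shmoys, D.B., Tardos, É., and Aardal, K. (1997). Approximation Algorithms for Facility Location Problems. *Proceedings of STOC*, 265–274.

[20] Zeng, B. and Zhao, L. (2013). Solving Two-Stage Robust Optimization Problems Using a Column-and-Constraint Generation Method. *Operations Research Letters*, **41(5)**, 457–461.
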